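# Best Subset Selection without Separation: Optimal Pursuit for Damped Sinusoids

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the objective-based selection criterion of Optimal Pursuit (OP) can change the rate of convergence on highly correlated features, and not merely its constants. We show that it does for damped sinusoids, a dictionary whose coherence is one and whose smallest sparse eigenvalues are zero. From any active set and for any response, one step of OP closes at least a $1/(64K)$ fraction of the gap to the best subset of size $K$. In the worst case, OP therefore fits a $K$-sparse signal to relative accuracy $\varepsilon$ in $O(K\log(1/\varepsilon))$ steps, and we prove that this order is sharp. OP also attains every polynomial rate of best subset approximation. The classical correlation-based criterion, in contrast, never selects a feature whose correlation with an active feature exceeds $1/\sqrt2$. As a result, it can need $\varepsilon^{-\Omega(1)}$ features for a two-sparse signal, whatever elimination rule accompanies it. The separation persists on finite Vandermonde designs of polynomial size.

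## 1. Introduction

Greedy subset selection is well understood when features are nearly orthogonal. Many dictionaries used in practice are of the opposite kind. A basic example is the family of damped sinusoids used in spectroscopy and system identification, in which neighboring features can be arbitrarily correlated.

Consider the linear model
$$\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\epsilon. \tag{1}$$
For an active set $S$, let $P_S$ be the orthogonal projection onto its features and let $\mathbf r_S=(I-P_S)\mathbf y$. The objective of best subset selection and its optimal value are
$$f(S)=\|\mathbf r_S\|^2,\qquad \sigma_K^2=\inf_{|T|\le K}f(T). \tag{2}$$
Two criteria are available for enlarging $S$.

**Correlation-based Selection.** Orthogonal Matching Pursuit (OMP) maximizes
$$\eta_S(a)=\frac{|\mathbf X_a^H\mathbf r_S|^2}{\|\mathbf X_a\|^2}. \tag{3}$$

**Objective-based Selection.** Optimal Pursuit (Zhu et al., 2025) maximizes the exact decrease of the objective,
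$$\zeta_S(a)=\frac{|\mathbf X_a^H\mathbf r_S|^2}{\|(I-P_S)\mathbf X_a\|^2}=f(S)-f(S\cup\{a\}). \tag{4}$$
This rule is also known as forward regression or orthogonal least squares (Chen et al., 1989).

Zhu et al. (2025) argue that (4) is most valuable under high correlation. Their Theorem 4.10 compares the two scores of a single feature, and their experiments include line spectrum estimation. These results leave open what the advantage amounts to over a whole run.

The general theory does not settle this. Guarantees for (4) depend on the smallest singular value (Natarajan, 1995), the submodularity ratio (Das & Kempe, 2011), or a restricted isometry constant (Wen et al., 2017). All of them degenerate as features coalesce. Some structure is necessary, since the problem is hard to approximate for general designs (Foster et al., 2015). Soussen et al. (2013) compare the two criteria through exact recovery conditions and find that neither is uniformly better.

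The closest work comes from complex analysis. On damped sinusoids, OP coincides with the adaptive Fourier decomposition of Qian & Wang (2011), surveyed by Qian (2018). Its known rate is $O(k^{-1/2})$ after $k$ steps for responses with summable coefficients (Qian & Wang, 2013), and a recent refinement has the same bound (Qian et al., 2026). This is the rate that OMP already has (DeVore & Temlyakov, 1996). The improvements of Siegel & Xu (2022) require a precompact dictionary, which this one is not. Guarantees without separation are known for specially designed estimators (Chen et al., 2016; Ostrovskii, 2024), but they do not describe either greedy criterion.

In this paper, we prove that the two criteria are exponentially far apart. Section 3 determines the worst-case number of OP steps up to an absolute constant, with no condition on separation, amplitudes or noise. Section 4 gives a sharp resolution limit for (3) and a polynomial lower bound on its residual. Section 5 transfers both conclusions to finite design matrices.

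## 2. Revisit the Two Selection Criteria

Features are indexed by *nodes* $a$ in the open unit disk $\mathbb D$:
$$\mathbf X_a=(1,\bar a,\bar a^2,\dots)^T. \tag{5}$$
The argument of $a$ sets the frequency and its modulus sets the damping. Except in Section 5, signals are observed for all $t\ge0$ and every node is available.

We identify a square-summable sequence $(g_t)$ with the function $g(z)=\sum_t g_tz^t$ in the Hardy space $H^2$. Then $X_a(z)=1/(1-\bar az)$ and $\langle g,X_a\rangle=g(a)$. Put
$$e_a=\sqrt{1-|a|^2}\,X_a,\qquad b_a(z)=\frac{z-a}{1-\bar az},\qquad B_S=\prod_{a\in S}b_a,\qquad d(a,w)=|b_a(w)|.$$
Here $e_a$ is the normalized feature and $d$ is the pseudohyperbolic metric (Garnett, 2007). The metric measures correlation exactly:
$$|\langle e_a,e_w\rangle|^2=1-d(a,w)^2. \tag{6}$$

The residual vanishes on $S$, so $G_S=r_S/B_S$ belongs to $H^2$. The following factorization is standard and underlies the work of Qian & Wang (2011).

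**Lemma 2.1.** *We have $\|G_S\|^2=f(S)$ and*
$$\zeta_S(a)=|\langle G_S,e_a\rangle|^2,\qquad \eta_S(a)=|B_S(a)|^2\,\zeta_S(a), \tag{7}$$
$$f(S)-f(S\cup T)=\|P_TG_S\|^2. \tag{8}$$
*If $y=\sum_j\beta_jX_{w_j}$, then*
$$G_S=\sum_j\beta_j\overline{B_S(w_j)}\,X_{w_j}. \tag{9}$$

Appendix A contains the proof. By (7), every step of OP is a first step applied to $G_S$. The classical criterion carries the additional factor $|B_S|^2$, which suppresses all candidates near the active set.

**Remark 2.2 (Repeated Nodes and Inexact Search).** Formula (7) extends $\zeta_S$ continuously to $a\in S$, where selection adds a derivative of the feature. We allow such repetitions and count unions with multiplicity, so that $I-P_S$ projects onto $B_SH^2$. The maximum of $\zeta_S$ is then attained. A *run of OP with tolerance* $\tau\in(0,1]$ selects at each step a node with $\zeta_S(a)\ge\tau\max\zeta_S$. When $\tau<1$, repetitions can always be avoided. We write $S_k$ for the active set after $k$ steps, with $S_0=\emptyset$ unless stated otherwise.

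## 3. Theory of Objective-based Selection

### 3.1. Guaranteed Descent in One Step

The main tool bounds what $K$ features can explain jointly by what the best single feature explains.

**Lemma 3.1.** *For every $G\in H^2$ and every set $T$ of $K$ nodes,*
$$\|P_TG\|^2\le 64K\,\sup_{a\in\mathbb D}|\langle G,e_a\rangle|^2 .$$

Up to the constant, this is a dual form of a Bernstein inequality of Pekarskii (1984) for rational functions. Appendix B gives a direct proof using a squared reproducing kernel, a device also used by Baranov & Zarouf (2014).

**Theorem 3.2.** *For every response $y$, active set $S$ and $K\ge1$,*
$$\max_{a\in\mathbb D}\zeta_S(a)\ \ge\ \frac{f(S)-\sigma_K^2}{64K}.$$

**Remark 3.3 (Role of the Other Features).** The maximizer need not belong to the best subset. Take $y=(X_w-X_{-w})/(2w)$ with real $w\to0$. Each true feature alone has gain tending to $0$, while their joint gain tends to $1$. The submodularity ratio therefore tends to zero, and the descent in Theorem 3.2 comes from the rest of the dictionary.

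**Remark 3.4 (Certificate).** Theorem 3.2 can be read as $\sigma_K^2\ge f(S)-64K\max\zeta_S$. The score that OP computes at each step thus gives a lower bound on the global optimum for every $K$.

### 3.2. Convergence of Optimal Pursuit

**Theorem 3.5.** *Every run of OP with tolerance $\tau$, from any initial set $S_0$, satisfies*
$$f(S_k)\le\sigma_K^2+e^{-\tau k/(64K)}f(S_0)\qquad\text{for all }k,K\ge1.$$

The optimal value appears with constant one, and the algorithm does not need to know $K$. Applying the bound at dyadic values of $K$ yields the next result.

**Theorem 3.6.** *Let $\alpha>0$. If $\|y\|\le M$ and $\sigma_K\le MK^{-\alpha}$ for all $K\ge1$, then*
$$\|r_{S_k}\|\le\sqrt2\,M\,(4c/k)^{\alpha},\qquad c=\lceil 64\tau^{-1}(2\alpha+1)\log2\rceil .$$

The case $\alpha=1/2$ contains the known rate, up to its constant. Theorems 3.2, 3.5 and 3.6 are proved in Appendix C.

### 3.3. Sharpness

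The lower bound is built from a run that can be computed exactly.

**Lemma 3.7.** *Let*
$$y_0(z)=\frac{z+3/5}{1-w_0^2z^2},\qquad w_0=\sqrt{25/297},$$
*which is a combination of $X_{w_0}$ and $X_{-w_0}$. With $\tau=1$, OP selects $3/5$ and $-3/5$ alternately, and $\|r_{S_k}\|=(8/15)^k\|y_0\|$.*

**Theorem 3.8.** *For all $K\ge2$ and $k\ge1$, there is a nonzero $K$-sparse response on which every run of OP with $\tau=1$ satisfies*
$$\|r_{S_k}\|\ge\tfrac12\,(8/15)^{k/\lfloor K/2\rfloor}\,\|y\|.$$

See Appendix D for both proofs. For $K\ge2$ and $\varepsilon\le1/4$, Theorems 3.5 and 3.8 show that the worst-case number of steps needed to reach $\|r\|\le\varepsilon\|y\|$ on $K$-sparse responses is $\Theta(K\log(1/\varepsilon))$. These guarantees concern the objective and not the support: in Lemma 3.7, OP never selects a true node.

## 4. Theory of Correlation-based Selection

The classical criterion has a resolution limit that does not depend on the response.

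**Theorem 4.1.** *If $r_S\ne0$ and $a$ maximizes $\eta_S$, then*
$$|\langle e_a,e_w\rangle|\le 1/\sqrt2\qquad\text{for all }w\in S.$$
*The constant is best possible.*

Call an active set *classically generated* if it is obtained from $\emptyset$ by finitely many operations of two kinds: adding one maximizer of (3) while the residual is nonzero, and deleting arbitrary nodes. This includes OMP combined with any elimination rule, in particular the objective-based elimination of Zhu et al. (2025).

**Theorem 4.2.** *Let $y=\sum_{j=1}^K\beta_jX_{w_j}$, with distinct nodes and nonzero coefficients.*

*(1) A run of OMP either selects every $w_j$ exactly, or satisfies $\|r_{S_k}\|\ge c\,k^{-(1+\sqrt2)}$ for some $c>0$ and all $k\ge1$.*

*(2) If two true features have correlation above $1/\sqrt2$, then every nonempty classically generated set satisfies*
$$\|r_S\|\ge c\,|S|^{-(1+\sqrt2)},$$
*where $c>0$ depends only on $y$.*

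The proofs are given in Appendix E.

**Remark 4.3 (Exponential Separation).** The two features of $y_0$ have correlation $136/161>4/5$. To reach relative residual $\varepsilon$, OP takes exactly $\lceil\log(1/\varepsilon)/\log(15/8)\rceil$ steps. A classically generated set needs $\Omega(\varepsilon^{-(\sqrt2-1)})$ features, however many selections and eliminations were spent on it.

## 5. Finite Design Matrices

We now let $\mathbf X\in\mathbb C^{n\times p}$ have columns $(1,\bar a,\dots,\bar a^{\,n-1})^T$, where $a$ ranges over a finite set $\mathcal Z$ in the closed unit disk. Undamped features are allowed in $\mathcal Z$. The objective and both criteria are computed in $\mathbb C^n$, and both algorithms maximize exactly over $\mathcal Z\setminus S$.

Fix a set $T\subset\mathbb D$ of $K$ nodes, on or off the grid, an integer $k\ge2$, and $\theta\in(0,1]$. Put
$$L=\sum_{w\in T}\frac{1+|w|}{1-|w|}.$$

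**Assumption.** *The sample size satisfies $n\ge150\,Lk^2\log(3k)$. Every point of the closed disk has at least $k$ nodes of $\mathcal Z$ within Euclidean distance $\Delta=\theta^2/(200n^2)$.*

A grid with $p=O(kn^4/\theta^4)$ suffices, and adding columns preserves the assumption. The distances between the nodes of $T$ play no role.

**Theorem 5.1.** *Under this assumption, the following hold.*

*(1) For every $\mathbf y\in\mathbb C^n$, OP satisfies*
$$f(S_k)\le(1+\theta)f(T)+e^{-k/(4096K)}\|\mathbf y\|^2 .$$

*(2) Suppose $\mathbf y=\sum_{w\in T}\beta_w\mathbf X_w$ with nonzero coefficients, and two nodes of $T$ satisfy $d(w,w')<3/5$. Then OMP satisfies $\|\mathbf r_{S_k}\|\ge c\,k^{-4}$, where $c>0$ depends only on $T$ and $\boldsymbol\beta$.*

Appendix F contains the proof. We have not optimized the constants or the grid size.

## 6. Discussion

### 6.1. Multiple Responses

For column subset selection, Zhu et al. (2025) replace the numerator of (4) by $\|\mathbf R^H\mathbf X_a\|^2$, where $\mathbf R$ is a matrix of residuals. The same rule fits several responses with shared nodes. Appendices A–C apply verbatim to vector-valued functions, with absolute values read as Euclidean norms. Hence Theorems 3.2, 3.5 and 3.6 hold in Frobenius norm, with constants independent of the number of responses.

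### 6.2. Line Spectrum Estimation

Multiplying pure tones by a taper $\lambda^t$ places their nodes on the circle $|a|=\lambda$. OP still converges geometrically if it searches over frequency alone, although our bound then depends exponentially on $K$.

**Theorem 6.1.** *Let $\mathcal Z$ be a circle $|a|=\lambda$ with $1/2\le\lambda<1$, or the segment $[0,1)$. Let $y=\sum_{j=1}^K\beta_jX_{w_j}+\epsilon$, with $w_j\in\mathcal Z$ and $\epsilon\in H^2$. Then OP restricted to $\mathcal Z$, with tolerance $\tau$, satisfies*
$$\|r_{S_k}\|\le\max\bigl\{4C\|\epsilon\|,\ e^{-\tau k/(8C^2)}\|y\|\bigr\},\qquad C=K\,36^K .$$

See Appendix G. Undamped true features observed through a flat finite window, as in the experiment of Zhu et al. (2025), are not covered by our results.

## 7. Conclusion

On damped sinusoids, the denominator of the objective-based criterion cancels exactly the factor that keeps the classical criterion away from the active set. This cancellation gives OP a worst-case complexity of $\Theta(K\log(1/\varepsilon))$ steps at every level of correlation, while OMP can require a power of $1/\varepsilon$.

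Three questions remain open: (1) whether geometric convergence holds for undamped tones in a flat window, (2) what the best constant in Theorem 3.2 is, and (3) whether objective-based elimination can keep the active set at size $O(K)$ without losing the guarantee.

## A. Proof of Lemma 2.1

Since $|B_S|=1$ on the unit circle, multiplication $\mathcal M$ by $B_S$ is an isometry of $H^2$ with range $B_SH^2$. Hence $I-P_S=\mathcal M\mathcal M^*$, $G_S=\mathcal M^*y$ and $\|G_S\|=\|r_S\|$.

The reproducing property gives $\mathcal M^*X_w=\overline{B_S(w)}X_w$. This proves (9) and shows that
$$\|(I-P_S)X_a\|^2=\frac{|B_S(a)|^2}{1-|a|^2}.$$
Together with $\langle r_S,X_a\rangle=B_S(a)G_S(a)$, it gives (7). Finally, $r_{S\cup T}$ is the projection of $B_SG_S$ onto $B_SB_TH^2$, which equals $B_S(I-P_T)G_S$. This gives (8). ∎

We also record two standard facts for later use. The metric $d$ is invariant under automorphisms of the disk and satisfies
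$$d(a,w)\le\frac{d(a,z)+d(z,w)}{1+d(a,z)\,d(z,w)}. \tag{10}$$
For $u\in\mathbb D$, the operator $U_ug=e_u\cdot(g\circ b_u)$ is unitary on $H^2$ and maps $e_{b_u(z)}$ to a unimodular multiple of $e_z$. In particular,
$$|\langle U_ug,e_z\rangle|=|\langle g,e_{b_u(z)}\rangle|. \tag{11}$$

## B. Proof of Lemma 3.1

Let $\gamma=\sup_a|\langle G,e_a\rangle|$, so that $|G(z)|\le\gamma(1-|z|^2)^{-1/2}$. We construct a function of small norm that agrees with $G$ on $T$.

Let $\phi_1,\dots,\phi_K$ be an orthonormal basis for the span of the features in $T$. These functions are analytic on the closed disk. By Appendix A, the reproducing kernel of their span is
$$\kappa(w,z)=\sum_{j=1}^K\phi_j(w)\overline{\phi_j(z)}=\frac{1-B_T(w)\overline{B_T(z)}}{1-w\bar z}.$$
With $\mu$ the normalized area measure on $\mathbb D$, define
$$Q(w)=\int_{\mathbb D}G(z)\,\kappa(w,z)^2\,d\mu(z).$$
This function is analytic on the closed disk. For $w\in T$ we have $\kappa(w,z)^2=(1-w\bar z)^{-2}$, so the Bergman reproducing formula gives $Q(w)=G(w)$. Therefore $P_TG=P_TQ$ and $\|P_TG\|\le\|Q\|$.

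Fix $|\xi|=1$ and put $D(\xi)=\sum_j|\phi_j(\xi)|^2$. Let $m(t)$ be the mean of $|\kappa(\xi,z)|^2$ over the circle $|z|^2=t$. The first formula for $\kappa$ gives $m(t)\le D(\xi)$, because circle means are bounded by the squared $H^2$ norm. The second gives $m(t)\le4/(1-t)$, because $|1-\xi\bar z|^{-2}$ has mean $1/(1-t)$. Thus
$$|Q(\xi)|\le\gamma\int_0^1\frac{m(t)}{\sqrt{1-t}}\,dt\le\gamma\int_0^\infty\min\Bigl\{D(\xi),\frac4u\Bigr\}\frac{du}{\sqrt u}=8\gamma\sqrt{D(\xi)}.$$
The mean of $D$ over the unit circle is $K$, so $\|Q\|^2\le64K\gamma^2$. ∎

## C. Proofs of Theorems 3.2, 3.5 and 3.6

For $|T|\le K$, Lemmas 2.1 and 3.1 give
$$f(S)-f(T)\le f(S)-f(S\cup T)=\|P_TG_S\|^2\le64K\max_a\zeta_S(a).$$
Taking the infimum of $f(T)$ proves Theorem 3.2.

It follows that
$$f(S_{l+1})-\sigma_K^2\le\Bigl(1-\frac{\tau}{64K}\Bigr)\bigl(f(S_l)-\sigma_K^2\bigr),$$
whatever the sign of the last factor. Iterating proves Theorem 3.5.

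For Theorem 3.6, put $k_i=c(2^{i+1}-1)$. We claim that $f(S_{k_i})\le2M^24^{-\alpha i}$. This holds for $i=0$ because $\|y\|\le M$. For $i\ge1$, apply Theorem 3.5 from $S_{k_{i-1}}$, with $K=2^i$ and $c2^i$ steps:
$$f(S_{k_i})\le M^24^{-\alpha i}+2^{-(2\alpha+1)}\cdot2M^24^{-\alpha(i-1)}=2M^24^{-\alpha i}.$$
If $k_i\le k<k_{i+1}$, then $2^{-i}\le4c/k$, and the bound follows because $f(S_k)$ is nonincreasing. For $k<c$ it follows from $\|y\|\le M$. ∎

## D. Proofs of Lemma 3.7 and Theorem 3.8

Let $R_a$ be the adjoint of multiplication by $b_a$. By Appendix A,
$$G_{S\cup\{a\}}=R_aG_S,\qquad R_ag=\frac{g-\langle g,e_a\rangle e_a}{b_a},\qquad R_aX_w=\overline{b_a(w)}X_w .$$

*Proof of Lemma 3.7.* All Taylor coefficients of $y_0$ are positive, so $|y_0(z)|\le y_0(|z|)$, with equality only for $z\ge0$. For $0<x<1$, the logarithmic derivative of $\sqrt{1-x^2}\,y_0(x)$ has the sign of
$$\frac{1-x^2}{x(x+3/5)}+\frac{2w_0^2(1-x^2)}{1-w_0^2x^2}-1.$$
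This expression is strictly decreasing, and at $x=3/5$ it equals $\frac89+\frac19-1=0$. Hence $3/5$ is the unique maximizer.

We have $\langle y_0,e_{3/5}\rangle e_{3/5}=\frac{99}{125}X_{3/5}$ and
$$\bigl(z+\tfrac35\bigr)\bigl(1-\tfrac35z\bigr)-\tfrac{99}{125}\bigl(1-\tfrac{25}{297}z^2\bigr)=-\tfrac8{15}\bigl(z-\tfrac35\bigr)^2 .$$
Therefore $(R_{3/5}y_0)(z)=\frac8{15}y_0(-z)$. The symmetry $z\mapsto-z$ and induction finish the proof. ∎

*Proof of Theorem 3.8.* We place $m=\lfloor K/2\rfloor$ copies of $y_0$ far apart. For $0<s<1$, put
$$u_j=se^{2\pi ij/m},\qquad y=\sum_{j=1}^mU_{u_j}y_0 .$$
This response is $2m$-sparse, and $d(u_j,u_{j'})\to1$ as $s\to1$ for $j\ne j'$.

The function $b_{b_u(a)}\circ b_u$ is a unimodular multiple of $b_a$, so $R_aU_u$ is a unimodular multiple of $U_uR_{b_u(a)}$. After $l$ steps we therefore have $G_{S_l}=\sum_jU_{u_j}F_j$, where each $F_j$ lies in $V=\operatorname{span}\{X_{w_0},X_{-w_0}\}$ and $\|F_j\|\le\|y_0\|$. In particular, the $F_j$ are uniformly bounded on $\mathbb D$.

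Take any sequence $s\to1$ and any run for each $s$. We claim that, for each fixed $l$ and along a subsequence, each $F_j$ converges to a unimodular multiple of $(8/15)^{l_j}y_0(\pm z)$, where $\sum_jl_j=l$. The case $l=0$ is clear.

Assume the claim for $l$, and let $a$ be the next selected node. Pass to a subsequence along which every $b_{u_j}(a)$ converges in the closed disk. By (10), at most one limit is interior. By (11), the indices with boundary limits contribute $o(1)$ to $\langle G_{S_l},e_a\rangle$.

Apply the same reasoning to the test points $b_{u_j}^{-1}(\pm3/5)$. It shows that the lower limit of $\max\zeta_{S_l}$ is at least the maximal score of each $\lim F_j$, which is positive. Hence exactly one $b_{u_j}(a)$ has an interior limit, and this limit is the maximizer for $\lim F_j$.

By Lemma 3.7, that copy advances by one step. The other copies change only by unimodular factors in the limit, because $R_u|_V\to-\bar\xi I$ as $u\to\xi$ with $|\xi|=1$. A further subsequence makes all unimodular factors converge, which proves the claim.

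By (6) and (10), the subspaces $U_{u_j}V$ are asymptotically orthogonal. Along the subsequence, convexity gives
$$\frac{f(S_k)}{\|y\|^2}\longrightarrow\frac1m\sum_j(8/15)^{2l_j}\ge(8/15)^{2k/m}.$$
The sequence and the runs were arbitrary, so the theorem holds for all $s$ close enough to $1$. ∎

## E. Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Suppose $r(w)=0$ and $|\langle r,e_z\rangle|\le\Gamma$ for all $z\in\mathbb D$. We claim that
$$|\langle r,e_a\rangle|\le2\delta\sqrt{1-\delta^2}\;\Gamma\qquad\text{whenever }\delta=d(a,w)\le1/\sqrt2. \tag{12}$$
By (11), we may assume $w=0$. On the circle $|z|=1/\sqrt2$ we have $|r(z)/z|\le2\Gamma$. The maximum principle extends this bound to the interior, which proves (12).

Take $\Gamma^2=\max\eta_S$. For $\delta<1/\sqrt2$, the right side of (12) is less than $\Gamma$. A maximizer therefore satisfies $d(a,w)\ge1/\sqrt2$, and (6) gives the theorem. Equality holds for $y(z)=z$ and $S=\{0\}$. ∎

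**Lemma E.1.** *Let $0<x<1$, $\delta=2x/(1+x^2)$ and $v=x^2/(1-x^2)$. Suppose $S$ has at most $k$ nodes, with pairwise distances at least $\delta$. Then, with $d(w,\emptyset)=1$,*
$$|B_S(w)|\ge d(w,S)\,\bigl(e(1+vk)\bigr)^{-1/(2v)}\qquad\text{for all }w\in\mathbb D.$$
*Moreover, if $0<d(w,w')<\delta$, then one of $w,w'$ is at distance at least $\frac12\min\{d(w,w'),\,\delta-d(w,w')\}$ from $S$.*

*Proof.* By (10), the open $d$-balls of radius $x$ about the nodes are disjoint. Each has mass $v$ for the invariant measure $d\nu=(1-|z|^2)^{-2}d\mu$. At most one ball contains $w$, and its center contributes a factor of at least $d(w,S)$ to $|B_S(w)|$.

On every other ball, the function $z\mapsto\log d(w,z)^{-2}$ is harmonic, so its value at the center equals its $\nu$-average. The decreasing rearrangement of this function with respect to $\nu$ is $u\mapsto\log(1+1/u)$. The sum of its values at the remaining centers is therefore at most
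$$\frac1v\int_0^{vk}\log(1+1/u)\,du\le\frac{1+\log(1+vk)}{v}.$$
This proves the first assertion.

If the second assertion failed, there would be nodes $a,a'\in S$ closer than the stated distance to $w,w'$ respectively. If $a=a'$, the triangle inequality gives $d(w,w')<d(w,w')$. If $a\ne a'$, it gives $d(a,a')<\delta$. Both are impossible. ∎

*Proof of Theorem 4.2.* The true features are linearly independent, so (9) gives
$$\|r_S\|\ge c_y\max_j|B_S(w_j)| \tag{13}$$
with $c_y>0$ depending only on $y$. By Theorem 4.1, a classically generated set has pairwise distances at least $1/\sqrt2$. Apply Lemma E.1 with $x=\sqrt2-1$, for which $\delta=1/\sqrt2$ and $1/(2v)=1+\sqrt2$. Its two assertions and (13) prove (2).

For (1), suppose $w_j$ is never selected. At most one node of the whole run lies at distance less than $x$ from $w_j$, so $\inf_kd(w_j,S_k)>0$. The first assertion of the lemma and (13) finish the proof. ∎

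## F. Proof of Theorem 5.1

We identify $\mathbb C^n$ with the polynomials of degree less than $n$, and write $g^{(m)}$ for the truncation of $g\in H^2$ to degree less than $m$. The symbols $X_w$, $e_w$ and $P_T$ keep their meaning in $H^2$, and $V_T$ is the range of $P_T$. Let $W_S$ be the space of polynomials of degree less than $n$ that vanish on $S$, and let $\Pi_S$ project onto $W_S$. The finite residual is $r=\Pi_Sy$. Let $B$ be the product of $b_a$ over the interior nodes of $S$.

**Lemma F.1.** *Every $F\in V_T$ satisfies $\sum_tt|F_t|^2\le L\|F\|^2$.*

*Proof.* On the unit circle, write $F=B_TE$. Since $F\perp B_TH^2$, the function $E$ has only negative frequencies. Let $\mathcal D=-i\,d/d\omega$, where $z=e^{i\omega}$. Then $\mathcal DB_T=JB_T$, with
$$J(z)=\sum_{w\in T}\frac{1-|w|^2}{|z-w|^2}\le L.$$
Hence $\langle\mathcal DF,F\rangle=\langle JF,F\rangle+\langle\mathcal DE,E\rangle\le L\|F\|^2$. ∎

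**Lemma F.2.** *Let $|S|\le k$, $g=\sum_{w\in T}\beta_wX_w$ and $F=\sum_{w\in T}\beta_w\overline{B(w)}X_w$. Then $\|\Pi_Sg^{(n)}\|\ge\frac14\|F\|$.*

*Proof.* We exhibit a test polynomial in $W_S$. Put $\lambda=1-1/(2k)$, $N=\lceil2k\log(3k)\rceil$, $m=\lceil49L\rceil$, and
$$\psi(z)=(1-z)\,\frac{1-(\lambda z)^N}{1-\lambda z},\qquad h(z)=\prod_{a\in S}\psi(\bar a^{\,m}z^m).$$
The polynomial $\psi$ has degree $N$, with $\psi(0)=1$ and $\psi(1)=0$. On the closed disk,
$$|\psi|\le\frac{2}{1+\lambda}(1+\lambda^N)\le\Bigl(1+\frac1{3k}\Bigr)^2 .$$
Thus $|h|\le e^{2/3}<2$, and $h=1+z^mh_1$ for a polynomial $h_1$ with $|h_1|\le3$.

Each factor $\psi(\bar a^mz^m)$ is divisible by $1-\bar az$. Consequently $Bh$ is a polynomial of degree at most $kmN$ that vanishes on $S$, including at boundary nodes. Since $m(kN+1)\le150Lk^2\log(3k)\le n$, the polynomial $q=BhF^{(m)}$ lies in $W_S$. It satisfies $\|q\|\le2\|F\|$.

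Lemma F.1 gives $\|F-F^{(m)}\|\le\|F\|/7$, so
$$|\langle q,g\rangle|=|\langle hF^{(m)},F\rangle|\ge\|F^{(m)}\|^2-3\|F\|\,\|F-F^{(m)}\|\ge\tfrac12\|F\|^2 .$$
As $|\langle q,g\rangle|\le\|q\|\,\|\Pi_Sg^{(n)}\|$, the lemma follows. ∎

*Proof of (1).* Let $|S|<k$ and $G=r/B$, so that $\|G\|^2=f(S)$. Let $\gamma^2$ be the largest value of (4) on $\mathcal Z\setminus S$. Since $W_S\subset BH^2$, the denominator of (4) at an interior node $a$ is at most $|B(a)|^2/(1-|a|^2)$. Hence $|\langle G,e_a\rangle|\le\gamma$ at every interior node of $\mathcal Z\setminus S$.

Put $R=1-\theta/(256L)$. For $|z|\le R$, there is a node $a\in\mathcal Z\setminus S$ with $|a-z|\le\Delta$. Since $K\le L\le n/150$, this node is interior and
$$d(a,z)\le\frac{\Delta}{1-R}\le\frac{\sqrt\theta}{128\sqrt K}.$$
By (6), $|\langle G,e_z\rangle|\le\gamma+d(a,z)\|G\|$. The dilation $G_R(z)=G(Rz)$ satisfies $|\langle G_R,e_z\rangle|\le|\langle G,e_{Rz}\rangle|$ for all $z\in\mathbb D$. Lemma 3.1 therefore gives
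$$\|P_TG_R\|\le8\sqrt K\gamma+\tfrac{\sqrt\theta}{16}\|G\|.$$

For $F\in V_T$, we have $\langle G-G_R,F\rangle=\langle G,F-F_R\rangle$. Since $(1-R^t)^2\le t(1-R)$, Lemma F.1 gives $\|F-F_R\|\le\frac{\sqrt\theta}{16}\|F\|$. Thus
$$\|P_TG\|\le8\sqrt K\gamma+\tfrac{\sqrt\theta}{8}\|G\|. \tag{14}$$

If the decrease $f(S)-f(S\cup T)$ is positive, it equals $|\langle r,g\rangle|^2/\|\Pi_Sg^{(n)}\|^2$ for some $g\in V_T$. With $F$ as in Lemma F.2, we have $\langle r,g\rangle=\langle G,F\rangle$. That lemma and (14) yield
$$f(S)-f(T)\le16\|P_TG\|^2\le2048K\gamma^2+\tfrac\theta2f(S).$$
Because $(1-\theta/2)(1+\theta)\ge1$ and $1-\theta/2\ge1/2$, it follows that
$$\gamma^2\ge\frac{f(S)-(1+\theta)f(T)}{4096K}.$$
Iterating as in Appendix C proves (1). ∎

*Proof of (2).* For a residual $r\ne0$, put $\Gamma=\max_{|z|\le1}|r(z)|/\|\mathbf X_z\|$, with norms taken in $\mathbb C^n$. Parseval's identity gives $\Gamma\ge\|r\|/\sqrt n$. Also $|\langle r,e_z\rangle|\le\Gamma$ for all $z\in\mathbb D$.

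If $|a-z|\le\Delta$, then $\|\mathbf X_a-\mathbf X_z\|\le\Delta n^{3/2}\le1/(200\sqrt n)$. Since $\|\mathbf X_z\|\ge1$, the node $a$ selected by OMP satisfies $|r(a)|/\|\mathbf X_a\|\ge\frac{199}{201}\Gamma$. If in addition $|a|\le1-2/n$, then
$$|\langle r,e_a\rangle|\ge\tfrac{199}{201}\sqrt{1-e^{-4}}\;\Gamma>\tfrac{24}{25}\Gamma .$$
By (12), the selected nodes of modulus at most $1-2/n$ have pairwise distances at least $3/5$. Apply Lemma E.1 with $x=1/3$. At some $w\in T$, these nodes contribute a factor of at least $c'k^{-4}$ to $|B(w)|$, where $c'>0$ depends only on $T$.

Every other selected interior node satisfies $1-d(a,w)^2\le4L/n$. Together, such nodes contribute a factor of at least $1-4kL/n\ge1/2$ to $|B(w)|^2$. Lemma F.2 and linear independence, as in (13), now give $\|r\|\ge ck^{-4}$. This argument applies after each of the first $k$ steps, so the residual never vanishes along the way. ∎

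## G. Proof of Theorem 6.1

We first show that every $F\in\operatorname{span}\{X_{w_1},\dots,X_{w_K}\}$ satisfies
$$\|F\|\le C\gamma,\qquad\text{where }\gamma=\sup_{a\in\mathcal Z}|\langle F,e_a\rangle|. \tag{15}$$
Let $E_j=\{a\in\mathcal Z:d(a,w_j)\le1/2\}$. This set is compact and contains a point at each distance in $[0,1/2]$ from $w_j$. Choose $a_j\in E_j$ maximizing $\prod_{i<j}d(a_i,a_j)$. These points are distinct, and $a_i$ maximizes the modulus of $A_i=\prod_{j\ne i}b_{a_j}$ over $E_i$.

Move $w_i$ to $0$ by an automorphism. For $|z|\le1/2$, we have $d(z,a)\ge\frac23\bigl||z|-|a|\bigr|$. By Chebyshev's theorem, a monic polynomial of degree $K-1$ has maximum modulus at least $8^{-(K-1)}$ on $[0,1/2]$. Hence $|A_i(a_i)|\ge12^{-(K-1)}$.

Put $u=\prod_je_{a_j}/e_{w_j}$. By (6) and invariance, each factor has modulus in $[3^{-1/2},3^{1/2}]$ on $\mathbb D$. The function $uF$ is a polynomial of degree less than $K$ divided by $\prod_j(1-\bar a_jz)$. Lagrange interpolation therefore gives
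$$uF=\sum_{i=1}^K\frac{u(a_i)\,\langle F,e_{a_i}\rangle}{A_i(a_i)}\,A_ie_{a_i}.$$
Each $A_ie_{a_i}$ has norm one, so $\|F\|\le K\,3^K12^{K-1}\gamma$. This proves (15).

By Appendix A, $G_S=F+\mathcal M^*\epsilon$ with $F$ in the above span. As long as $\|G_S\|\ge4C\|\epsilon\|$, inequality (15) gives
$$\sup_{a\in\mathcal Z}|\langle G_S,e_a\rangle|\ge\frac{\|G_S\|}{C}-2\|\epsilon\|\ge\frac{\|G_S\|}{2C}.$$
Each such step multiplies the objective by at most $1-\tau/(4C^2)$. Since the objective never increases, the theorem follows. ∎
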